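\documentclass{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\X}{{\mathbf X}}
\newcommand{\Res}{{\mathbf R}}
\newcommand{\Noi}{{\mathbf N}}
\newcommand{\mean}{{\mathbf E}}
\newcommand{\prob}{{\mathbf P}}
\newcommand{\PA}{{\mathbf{PA}}}
\newcommand{\PR}{{\mathbf{PR}}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\Id}{{\mathrm{Id}}}
\newcommand{\KL}{{\mathrm{KL}}}
\newcommand{\vol}{{\mathrm{vol}}}

\newtheorem{definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}

\begin{document}

\title{The Causal Markov Condition for Time Series with an Infinite Past}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Causal inference with structural equations relies on the fact that independent noise implies the causal Markov condition. Peters, Janzing and Sch\"olkopf proved this for time series that have a first time point and conjectured that it extends to series indexed by all integers. We determine when, and by how much, the extension fails. (1) {\it An exact formula:} For every regular stationary solution of a nonlinear model, the mutual information between the noise and the past equals the sum of the positive Lyapunov exponents minus the entropy rate of the solution given the noise. The equations therefore have their causal meaning if and only if Pesin's entropy formula holds. (2) {\it A dichotomy:} For bounded, nondegenerate additive noise models of order one, all stationary solutions satisfy the Markov condition if and only if none has a positive Lyapunov exponent. We derive (1) from a change-of-variables theorem for entropy rates, which extends Shannon's entropy gain formula to nonlinear and non-invertible filters of stationary processes and random fields. It yields a sharp bound on spurious Granger causality and shows what a test for independent residuals can certify.
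\end{abstract}

\section{Introduction}
Let $\X_t=(X^1_t,\ldots,X^d_t)$ be a time series in which each variable is a function of finitely many direct causes and a noise term, and suppose that all noise terms are independent. \citet{Peters2012} call this a time series model with independent noise (TiMINo). Their identifiability theorem depends on the causal Markov condition, and so does the causal interpretation of the method of \citet{Granger1969}. They prove the condition for $t\in\N$ in their Lemma~1, and they expect the step to $t\in\Z$, the usual index set for stationary processes, to be only technical.

Without a first time point, however, the equations do not force the noise to be independent of the past. We prove that the dependence obeys an exact balance:
\[
\Delta+\cH=\Lambda\,.
\]
Here $\Delta$ is the mutual information between the present noise and the past of the series, $\cH$ is the entropy rate of the series given all noise terms, and $\Lambda$ is the sum of the positive Lyapunov exponents. In a finite acyclic model the noise is independent of the non-descendants, and the variables are functions of the noise. With an infinite past, these two properties can hold together only if $\Lambda=0$.

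Section~\ref{sec:finite} recalls the case of a finite past, and Section~\ref{sec:existing} describes what is known beyond it. In Section~\ref{sec:main} we state the balance, together with a converse: in a large class of models, a positive exponent always leads to a solution that violates the Markov condition. The same section contains the change-of-variables theorem behind the balance. Section~\ref{sec:cons} draws consequences for causal discovery. Among the examples in Section~\ref{sec:ex} is a single process that satisfies additive noise TiMINos with all four summary graphs on two nodes.

\section{The Markov condition with a finite past}\label{sec:finite}

\subsection{Finitely many variables}
A distribution is {\it Markov} with respect to a directed acyclic graph if every variable, given its parents, is independent of the collection of its non-descendants. Consider equations $X^i=f_i(\PA^i,N^i)$ with independent noise on a finite acyclic graph. Repeated substitution expresses the non-descendants of $X^i$ through noise terms other than $N^i$, so they are independent of $N^i$. This has two consequences \citep{Pearl2009}. The distribution is Markov, and the conditional law of $X^i$ given $\PA^i=pa$ equals the law of $f_i(pa,N^i)$, which is the law under the intervention $\mathrm{do}(\PA^i=pa)$. For graphs with cycles, Markov properties are derived from unique solvability instead \citep{Bongers2021}.

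\subsection{Time series with a first time point}
The {\it full time graph} has a node for each $X^i_t$. The {\it summary graph} has an arrow $X^j\to X^i$, $j\ne i$, if some $X^j_s$ is a parent of $X^i_t$. For $t\in\N$ the substitution stops at the initial values. If these are independent of the later noise, both consequences carry over. For $t\in\Z$ the substitution does not stop.

\section{An infinite past: existing results}\label{sec:existing}
We study the following question.

{\bf Problem:} {\it Given a stationary process on $\Z$ that satisfies structural equations with independent noise, decide whether the noise is independent of the past, and quantify the dependence if it is not.}

\subsection{Linear equations}
The stationary solution of $X_t=aX_{t-1}+N_t$ with $|a|>1$ is a function of the future noise \citep{Brockwell1991}. Such noncausal autoregressions are used in econometrics \citep{Lanne2013}. Tsirelson's equation shows that a solution need not be a function of the noise at all \citep{Yor1992}.

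\subsection{Random dynamical systems}
In ergodic theory a stationary solution is an invariant measure of a random dynamical system, and one with $\Delta=0$ is called a Markov measure. The inequality $\cH\le\Lambda$ goes back to \citet{Ruelle1978}. For random diffeomorphisms, Markov measures with an absolutely continuous marginal satisfy Pesin's formula $\cH=\Lambda$ \citep{LY1988,Biskamp2012}. \citet{BL1998} characterize this equality through conditional measures on unstable manifolds. The invariance principle \citep{Ledrappier1986,Crauel1993,AV2010} gives $\Delta=0$ for invertible systems without positive exponents. \citet{Baxendale1989} and \citet{BRH2026} relate the exponents to the Furstenberg entropy, which corresponds to $\Delta$ for the time reversal of a Markov measure.

\subsection{Entropy gain of filters}
\citet{Shannon1948} found that a linear filter changes the differential entropy rate by the mean logarithm of its gain; see \citet{Derpich2021} for a critical account of the proofs. Control theory has related nonlinear versions of Bode's integral for particular classes of systems \citep{Zang2003,Yu2010}. \citet{Geiger2011a} compute the information lost in a static nonlinearity. \citet{Geiger2011b} treat systems with memory on countable alphabets and leave continuous values to future work. For algebraic actions, entropy is given by a Mahler measure or a Fuglede--Kadison determinant \citep{LSW1990,LiThom2014}.

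\subsection{Limitations of existing results}
(1) {\it Direction:} Pesin's formula for Markov measures assumes $\Delta=0$, which is the property we want to decide. (2) {\it Size:} The invariance principle bounds the dependence, but does not determine it. We know of no formula for $\Delta$ that covers arbitrary stationary solutions. (3) {\it Invertibility:} In a causal model the map from one state to the next is usually not invertible, and it may have kinks or jumps. (4) {\it Necessity:} These results do not say whether a positive exponent forces the existence of a non-Markov solution.

\section{Functional models with an infinite past}\label{sec:main}
Stationarity is meant in the strict sense, and we do not assume ergodicity. We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information, and $\bar h(\X)=\lim_\ell h(\X_1,\ldots,\X_\ell)/\ell$ for the entropy rate. The maximum norm is $|\cdot|$ and the Euclidean norm is $\|\cdot\|$. The same symbols denote the induced operator norms.

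\begin{definition}\label{def:model}
A \emph{model} of order $p\ge1$ consists of shift-invariant parent sets $\PA^i_t$, taken from $\X_{t-p},\ldots,\X_{t-1}$ and $X^1_t,\ldots,X^{i-1}_t$, and of Borel functions $f_i$ such that each $f_i(pa,\cdot)$ is a bijection of $\R$. The \emph{residuals} of a stationary process $(\X_t)_{t\in\Z}$ are defined by
\begin{equation}\label{eq:model}
X^i_t=f_i(\PA^i_t,R^i_t)\,.
\end{equation}
Thus $\Res_t=g(\X_{t+W})$ for a Borel map $g$, where $W=\{-p,\ldots,0\}$. The process is a \emph{solution} if all $R^i_t$ are jointly independent, and we then write $N^i_t$ for them. A solution is \emph{exogenous} if $\Noi_t$ is independent of $\X_{<t}$.
\end{definition}

We call the process {\it regular} for the model if the following conditions hold.
\begin{itemize}
\item[(A1)] $\mean\log(1+|\X_0|)<\infty$ and $\mean\log(1+|\Res_0|)<\infty$.
\item[(A2)] There are $\alpha\in(0,1]$ and a Borel function $L\ge1$ with $\mean\log L(\X_W)<\infty$ and the following property. Wherever $L(x)<\infty$, the map $g$ is differentiable, $|Dg(x)|\le L(x)$, and
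\[
|g(x+v)-g(x)-Dg(x)v|\le L(x)\,|v|^{1+\alpha}\qquad\text{for }|v|\le 1/L(x)\,.
\]
\item[(A3)] $\mean\log|\det\partial_0g(\X_W)|>-\infty$ and $\bar h(\Res)>-\infty$. Here $\partial_\tau$ is the derivative with respect to the variables at lag $\tau$.
\end{itemize}
Given (A1), condition (A2) holds if $g$ is $C^2$ with polynomially bounded derivatives. It also allows kinks and jumps if the logarithm of the distance to them is integrable. For a solution of an additive noise model, $\det\partial_0g=1$, and (A3) says only that the noise has finite differential entropy.

\subsection{The balance}
We now define the three quantities. The first is $\Delta=I(\Noi_0;\X_{<0})$. Let $\PR^i_t=(\X_{<t},X^1_t,\ldots,X^{i-1}_t)$ be the predecessors of $X^i_t$. Lemma~\ref{lem:delta} in the appendix shows that
\begin{equation}\label{eq:delta}
\Delta=\sum_{i=1}^d I\big(X^i_0;\PR^i_0\,\big|\,\PA^i_0\big)+\sum_{i=1}^d\mean\,\KL\Big(\prob^{X^i_0\mid\PA^i_0}\,\Big\|\,\prob^{X^i_0\mid\mathrm{do}(\PA^i_0)}\Big)\,.
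\end{equation}
The first sum measures the violation of the Markov condition. The second measures the difference between observing the parents and setting them.

For the second quantity let $Q^r_t=\lfloor\X_t/r\rfloor$, coordinatewise, where $r$ runs through $1,\frac12,\frac14,\ldots$ Put
\[
\cH=\lim_{r\to0}\,\lim_{\ell\to\infty}\frac1\ell\,H\big(Q^r_1,\ldots,Q^r_\ell\,\big|\,(\Res_t)_{t\in\Z}\big)\,.
\]
This is the Kolmogorov--Sinai entropy of $\X$ relative to its residuals. It vanishes if $\X$ is a function of the residual process.

Finally, a small perturbation $(v_t)$ of a trajectory with fixed residuals satisfies the linearized equations $\sum_{\tau=0}^p\partial_\tau g(\X_{t+W})\,v_{t-\tau}=0$. Let $A_t$ be the matrix that maps $(v_{t-1},\ldots,v_{t-p})$ to $(v_t,\ldots,v_{t-p+1})$. The Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_{dp}\ge-\infty$ are the exponential growth rates of the singular values of $A_\ell\cdots A_1$. We set
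\[
\Lambda=\mean\sum_j\max(\lambda_j,0)\,.
\]
All theorems are proved in the appendix.

\begin{Theorem}\label{thm:balance}
Let $\X$ be a stationary process that is regular for a model.
\begin{itemize}
\item[(i)] If $\X$ is a solution, then $\Delta+\cH=\Lambda$. In particular, $\X$ is exogenous if and only if $\cH=\Lambda$.
\item[(ii)] For arbitrary residuals, $I(\Res_0;\X_{<0})=I(\Res_0;\Res_{<0})+\Lambda-\cH$.
\end{itemize}
All terms are finite.
\end{Theorem}

If $\Lambda=0$, part (i) gives $\Delta=0$, so the conjecture of \citet{Peters2012} is true for such solutions. An exogenous solution, restricted to $t\ge0$, is a TiMINo whose initial values are independent of the later noise, and results for $t\in\N$ apply to it. If a solution is a function of the noise, then $\Delta=\Lambda$. Unique solvability therefore does not protect the Markov condition: it makes $\Delta$ as large as it can be. Part (ii) concerns an arbitrary fitted model and is used in Section~\ref{sec:check}.

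\subsection{A dichotomy}
Theorem~\ref{thm:balance} leaves open whether a model can have a positive exponent and still have only exogenous solutions. We exclude this for models of the form
\begin{equation}\label{eq:anm}
\X_t=f(\X_{t-1})+\Noi_t\,.
\end{equation}
Assume that $f$ is $C^2$ and that $f$ and its first two derivatives are bounded. Fix a law for $\Noi_t$ with independent components, finite differential entropy, $\mean\log(1+|\Noi_t|)<\infty$, and a positive continuous density $\varphi$. Let $K$ be a closed ball that contains the range of $f$, put $\varphi^*(x)=\sup_{y\in K}\varphi(x-y)$, and assume
\begin{equation}\label{eq:nondeg}
\int\big(1+\big|\log|\det Df(x)|\big|\big)\,\varphi^*(x)\,dx<\infty\,.
\end{equation}
The map $f$ may have critical points and need not be injective.

\begin{Theorem}\label{thm:dich}
For the stationary solutions of \eqref{eq:anm} with this noise law, the following are equivalent.
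\begin{itemize}
\item[(i)] Every solution is Markov with respect to the full time graph.
\item[(ii)] Every solution is exogenous.
\item[(iii)] Every solution has $\Lambda=0$.
\end{itemize}
\end{Theorem}

The Markov chain defined by \eqref{eq:anm} is always uniformly ergodic. Hence ergodicity of the chain cannot replace (iii). The main step is (ii)$\Rightarrow$(iii). We use the instability to steer a trajectory, through its initial value alone, so that it anticipates the noise at a positive fraction of all times.

\subsection{A change of variables for entropy rates}
Theorem~\ref{thm:balance} follows from a result that needs no time order. Let $(\X_t)_{t\in\Z^k}$ be a stationary field with values in $\R^d$, let $W=\{-p,\ldots,0\}^k$, and let $\Res_t=g(\X_{t+W})\in\R^d$ for a Borel map $g$. Up to a shift, this covers every filter with a finite window. Define $\bar h$ and $\cH$ as before, using the boxes $B_\ell=\{1,\ldots,\ell\}^k$ and dividing by $\ell^k$. For finite $B\subset\Z^k$ let $J_B$ be the Jacobian of $\Res_B$ with respect to $\X_{B+W}$. Put
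\[
\cJ=\lim_{\ell\to\infty}\frac1{2\ell^k}\,\mean\log\det\big(J_{B_\ell}J_{B_\ell}^\top\big)\in[-\infty,\infty)\,.
\]

\begin{Theorem}\label{thm:cov}
Assume (A1) and (A2). Then $\bar h(\Res)$ is finite if and only if $\bar h(\X)$ and $\cJ$ are both finite. In that case $\cH$ is finite and
\[
\bar h(\Res)=\bar h(\X)+\cJ-\cH\,.
\]
\end{Theorem}

For a linear filter, Szeg\H{o}'s theorem identifies $\cJ$ with Shannon's mean logarithmic gain. In the nonlinear case $J_B$ can have arbitrarily small singular values, so the inverse function theorem gives no neighborhood of injectivity that is uniform in $B$. We replace it by a Kraft inequality for the preimages of a point, with constants that do not depend on the dimension (Lemma~\ref{lem:kraft}). As in the proof of Pesin's formula by \citet{Mane1981}, no invariant manifolds are needed.

\section{Consequences for causal discovery}\label{sec:cons}

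\subsection{Spurious Granger causality}
Consider a regular solution of a model without instantaneous effects. For each $i$ let $U_i$ be any set of other components that are not parents of $X^i$ in the summary graph. The transfer entropy \citep{Schreiber2000} from $U_i$ to $X^i$ is spurious, since it corresponds to no arrow. These transfer entropies satisfy
\begin{equation}\label{eq:granger}
\sum_{i=1}^d I\big(X^i_0;\X^{U_i}_{<0}\,\big|\,\X^{U_i^c}_{<0}\big)\le\Lambda-\cH\,.
\end{equation}
Indeed, $\X^{U_i^c}_{<0}$ contains $\PA^i_0$. By the chain rule, the $i$th term is at most $I(X^i_0;\PR^i_0\,|\,\PA^i_0)$, and \eqref{eq:delta} applies. Example~1 shows that the constant $1$ in front of $\Lambda-\cH$ cannot be improved.

\subsection{Model checks}\label{sec:check}
\citet{Peters2012} test the residuals against the data, and they suggest autocorrelation of the residuals as a further check. Theorem~\ref{thm:balance}(ii) compares the two kinds of check. Dependence of the residuals on the past data exceeds their serial dependence by exactly $\Lambda-\cH$. Since $\Res_{<0}$ is a function of $\X_{<0}$, we have $0\le\cH\le\Lambda$.

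If the fitted model has $\Lambda=0$ along the data, the two dependences are therefore equal. Joint independence of the residuals then certifies that the data are an exogenous solution. Note that $\Lambda$ depends only on the fitted functions and the law of the observed process. If $\Lambda>0$, jointly independent residuals are compatible with a wrong graph (Example~2).

\subsection{Weaknesses}
(i) The balance needs noise with a density. For $X_t=3X_{t-1}+N_t$ with fair bits $N_t$, the value $X_{t-1}$ determines $N_t$. Hence $\Delta=\log2$, whereas $\cH=0$ and $\Lambda=\log3$. (ii) Theorem~\ref{thm:balance} covers all orders and instantaneous effects, but we prove Theorem~\ref{thm:dich} only for the class \eqref{eq:anm}. (iii) The results concern distributions and give no finite sample guarantees. (iv) Exogeneity of a fitted model does not by itself exclude hidden common causes.

\section{Examples}\label{sec:ex}
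Below, $N_t$, $N^X_t$ and $N^Y_t$ are independent standard Gaussian variables.

{\bf Example 1: A reversed Granger arrow.}
Let $X_t=N^X_t$ and $Y_t=aY_{t-1}+X_{t-1}+\sigma N^Y_t$ with $a>1$ and $\sigma>0$. The stationary solution is $Y_t=-\sum_{j\ge1}a^{-j}(N^X_{t+j-1}+\sigma N^Y_{t+j})$, so $\cH=0$ and $\Lambda=\log a$. The past before time $0$ is generated by the past noise and the variable $Z=Y_0-\sigma N^Y_0$, which is independent of that noise. The variance of $Z$ is $(1+a^2\sigma^2)/(a^2-1)$, and conditioning on $(N^X_0,N^Y_0)$ divides it by $a^2$. This confirms $\Delta=\log a$. Although $X_t$ has no parents, the transfer entropy from $Y$ to $X$ is
\[
I(N^X_0;Z)=-\tfrac12\log\Big(1-\frac{1-a^{-2}}{1+a^2\sigma^2}\Big)\,.
\]
As $\sigma\to0$ it tends to $\log a$, the bound in \eqref{eq:granger}.

{\bf Example 2: One process, four graphs.}
Write $\{x\}$ for the fractional part and $b(x)=\lfloor2\{x\}\rfloor$. Consider the additive noise models
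\[
X_t=\{2X_{t-1}\}+c_1\,b(Y_{t-1})+R^X_t\,,\qquad Y_t=\{2Y_{t-1}\}+c_2\,b(X_{t-1})+R^Y_t\,.
\]
Let $(X,Y)$ be the stationary Markov chain with $c_1=c_2=1$ and noise $N^X,N^Y$. The pair $(\{X_s\},\{Y_s\})$ is uniform and independent of the later noise. Condition on that noise. If $\{X_t\}$ is uniform, then $b(X_t)$ is a fair bit independent of $\{X_{t+1}\}=\{2X_t+N^X_{t+1}\}$, which is again uniform. Letting $s\to-\infty$, we see that all bits $b(X_t),b(Y_t)$ and all noise terms are jointly independent.

For any $(c_1,c_2)\in\{0,1\}^2$ the residuals of this process are $N^X_t+(1-c_1)b(Y_{t-1})$ and $N^Y_t+(1-c_2)b(X_{t-1})$. They are jointly independent. The same process thus solves four models, with the summary graphs $X\to Y$, $X\leftarrow Y$, $X\rightleftarrows Y$ and the empty graph. In each of them, every variable depends on each parent given the remaining parents. Without instantaneous effects, the identifiability proof of \citet{Peters2012} rests on this causal minimality and on the Markov condition, and here the latter fails. All four models have $\Lambda=2\log2$, and $\Delta=(2-c_1-c_2)\,I(\beta;\beta+N_0)$ for an independent fair bit $\beta$. Only the generating model satisfies $\cH=\Lambda$.

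{\bf Example 3: A smooth bounded mechanism.}
The model $X_t=a\sin X_{t-1}+N_t$ with $a>0$ meets the assumptions of Theorem~\ref{thm:dich}. For $a\le1$ every solution has $\Lambda=0$, so the Markov chain is the only solution. Under this chain the density of $X_t$ modulo $2\pi$ is bounded uniformly in $a$. Its exponent $\log a+\mean\log|\cos X_0|$ is therefore positive for large $a$. For such $a$, the same equation with the same i.i.d.\ Gaussian noise has a stationary solution that is not a Markov chain.

{\bf Example 4: A random field.}
Let $X_t$, $t\in\Z^k$, be independent and uniform on $[0,1)$. Let $R_t=\{\sum_sa_sX_{t-s}\}$ for a nonzero integer polynomial $P(z)=\sum_sa_sz^s$. This is a surjective endomorphism of $(\R/\Z)^{\Z^k}$, so $\bar h(R)=\bar h(X)=0$. Theorem~\ref{thm:cov} gives $\cH=\cJ=\int\log|P|$, integrated over the $k$-torus. This is the Mahler measure, which \citet{LSW1990} identified as the entropy of the kernel.

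\section{Conclusions and Future Work}
For time series with an infinite past, independent noise does not suffice to give structural equations their causal meaning. For regular solutions the missing condition is Pesin's formula, and the gap $\Lambda-\cH$ is exactly the information that the past has about the noise.

Three questions remain. (1) Does Theorem~\ref{thm:dich} hold for higher orders, and without \eqref{eq:nondeg}? (2) For singular noise, can the balance be restored by weighting the exponents with dimensions? (3) A finite sample version of the check in Section~\ref{sec:check} would need confidence bounds for the top exponent of a fitted model.

\section{Appendix}

\subsection{Conventions}
Let $U\in\R^n$ satisfy $\mean\log(1+|U|)<\infty$, and let $q$ be the product of standard Cauchy densities. We set $h(U|Z)=\mean[-\log q(U)]-\mean\,\KL(\prob^{U|Z}\|q)\in[-\infty,\infty)$. This is the usual conditional differential entropy, and it is $-\infty$ if there is no conditional density. Besides the chain rule, we use the following standard facts.
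\begin{itemize}
\item[(F1)] $h(U|Z)\le\mean[-\log q_Z(U)]$ for every conditional sub-probability density $q_Z$. The same holds for discrete entropy.
\item[(F2)] $H(\lfloor U/r\rfloor)$ is finite, and $H(\lfloor U/r\rfloor)+n\log r$ decreases to $h(U)$ along $r=2^{-j}$ \citep{Renyi1959}.
\item[(F3)] Conditional entropies converge along increasing sequences of conditioning $\sigma$-fields \citep{Pinsker1964}. In particular, $\bar h(\X)=h(\X_0|\X_{<0})$ for a time series.
\item[(F4)] Let $U$ have a density $u$, and let $G:\R^n\to\R^n$ be a Borel map that is differentiable, with invertible derivative, on a Borel set $A$ of full probability. By the area formula \citep[3.1.8 and 3.2.5]{Federer1969}, $G(U)$ has the density $z\mapsto\sum_{x\in A,\,G(x)=z}u(x)/|\det DG(x)|$. Given $G(U)=z$, the law of $U$ is discrete and proportional to the summands. Hence
\[
h(G(U))=h(U)+\mean\log|\det DG(U)|-H(U\,|\,G(U))
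\]
whenever the terms on the right are finite.
\item[(F5)] Let $\phi$ be a translation-invariant function on finite subsets of $\Z^k$, with values in $[-\infty,\infty)$, that is subadditive on disjoint sets. Then $\phi(B_\ell)/\ell^k$ converges to its infimum. This follows by tiling a large box with copies of a small one.
\end{itemize}

\subsection{The change of variables}
For $s>0$ put $\psi_\theta(s)=\log(1/s)$ if $s<\theta$, and $\psi_\theta(s)=0$ otherwise.

\begin{Lemma}\label{lem:kraft}
Let $\alpha\in(0,1]$ and $\theta\in(0,1/3]$. Let $F\subset\R^m$ be a countable set with $|y-x|\le\theta^{5/\alpha}$ for all $x,y\in F$. Suppose that each $x\in F$ has an invertible matrix $M(x)$, with singular values $s_i(x)$, and numbers $L_1(x),\ldots,L_m(x)\ge1$ such that
\[
\big|\big(M(x)(y-x)\big)_i\big|\le L_i(x)\,|y-x|^{1+\alpha}\qquad\text{for all }y\in F\text{ with }|y-x|\le1/L_i(x)\,.
\]
Then $\sum_{x\in F}e^{-c(x)}\le1$, where
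\[
c(x)=C_\alpha\Big(m\theta+\sum_{i=1}^m\psi_\theta(s_i(x))+\sum_{i=1}^m\psi_\theta(1/L_i(x))\Big)
\]
and $C_\alpha$ depends only on $\alpha$.
\end{Lemma}

\begin{proof}
We may assume that $F$ is finite. Diameters refer to the maximum norm. For $\vartheta\le\theta$ put $\rho=\vartheta^{5/\alpha}$ and
\[
\kappa(x,\vartheta)=\#\{i:s_i(x)<\vartheta\}+\#\{i:1/L_i(x)<\vartheta\}\,.
\]
We claim that a set $A\subseteq F$ of diameter at most $\rho$ can be split into at most
\begin{equation}\label{eq:split}
\min_{x\in A}\;\vartheta^{-4\kappa(x,\vartheta)}\,e^{5m\vartheta}
\end{equation}
pieces of diameter at most $\rho\vartheta$.

Fix $x\in A$ and write $\kappa=\kappa(x,\vartheta)$. Obtain $M'$ from $M(x)$ by replacing the rows with $1/L_i(x)<\vartheta$ by zero. Since $\rho\le\vartheta$ and $\rho^\alpha=\vartheta^5$, every $v=y-x$ with $y\in A$ satisfies $\|M'v\|\le\sqrt m\,\rho\vartheta^4$. We have $\|M'w\|\ge\vartheta\|w\|$ whenever $w$ is orthogonal to the deleted rows and to the right singular vectors of $M(x)$ with $s_i<\vartheta$. So $M'$ has at most $\kappa$ singular values below $\vartheta$. Let $V$ be the span of the corresponding right singular vectors. The Euclidean distance from $v$ to $V$ is at most $\sqrt m\,\rho\vartheta^3$, and the projection of $v$ onto $V$ has norm at most $\sqrt m\,\rho$.

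The ball of radius $\sqrt m\,\rho$ in $V$ has a net of mesh $\sqrt m\,\rho\vartheta^3$ with at most $(3\vartheta^{-3})^\kappa\le\vartheta^{-4\kappa}$ points. Choose a point $z$ of the net with $\|v-z\|\le2\sqrt m\,\rho\vartheta^3$. We cover this Euclidean ball by cubes in the usual way \citep[cf.][]{Schutt1984}. Let $u\in\Z^m$ be a nearest integer vector to $(v-z)/(\rho\vartheta)$. Rounding at most doubles the absolute value of a coordinate, so $\|u\|_1\le4m\vartheta^2$. Since $\sum_{u\in\Z^m}\vartheta^{\|u\|_1}=\big(\frac{1+\vartheta}{1-\vartheta}\big)^m$, the number of such $u$ is at most
\[
\vartheta^{-4m\vartheta^2}\Big(\frac{1+\vartheta}{1-\vartheta}\Big)^m\le e^{2m\vartheta}e^{3m\vartheta}\,.
\]
Points with the same pair $(z,u)$ are within $\rho\vartheta$ of each other. This proves the claim.

Let $\beta=1+\alpha/5$, so that $\rho\vartheta=(\vartheta^\beta)^{5/\alpha}$. Split $F$ recursively at the scales $\vartheta_j=\theta^{\beta^j}$, $j\ge0$, until all pieces are singletons. Start with mass one, and at each split divide the mass equally among the pieces. By \eqref{eq:split}, the point $x$ receives mass at least
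\[
\exp\Big(-\sum_{j\ge0}\big[4\kappa(x,\vartheta_j)\log(1/\vartheta_j)+5m\vartheta_j\big]\Big)\,.
\]
Geometric summation gives $\sum_j\vartheta_j\le\theta/(1-3^{-\alpha/5})$ and $\sum_{j:\,s<\vartheta_j}\log(1/\vartheta_j)\le\frac\beta{\beta-1}\psi_\theta(s)$. The mass of $x$ is therefore at least $e^{-c(x)}$ for a suitable $C_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
For a box $B=B_\ell$ write $m=d\,\#B$, $n=d\,\#(B+W)$, $\xi=\X_{B+W}\in\R^n$ and $Q=Q^r_{B+W}$. Write $\Res_B=G(\xi)$ and $J=J_B$. For a set $S$ of $m$ columns, $J^S$ denotes the corresponding square submatrix. Since $m/n\to1$, we have $\log\binom nm=o(\ell^k)$.

{\it Step 1: Reduction.} The set functions $h(\X_B)$, $h(\Res_B)$, $H(Q^r_B)$, $H(Q^r_B|\Res)$ and $h(\Res_B|Q^r_{B+W})$ are subadditive, so (F5) applies. Denote the rates of the last three by $\bar H_r$, $\cH_r$ and $u_r$. As $r\to0$ we have $\cH_r\uparrow\cH$. By (F2), and because infima commute, $\bar H_r+d\log r\downarrow\bar h(\X)$.

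By Fischer's inequality, $\frac12\mean\log\det(\theta\,\Id+J_BJ_B^\top)$ is subadditive for each $\theta\ge0$. Call its rate $\cJ_\theta$. Then $\cJ_0=\cJ$, and monotone convergence together with the same exchange of infima gives $\cJ_\theta\downarrow\cJ$ as $\theta\downarrow0$. This use of the infimum follows \citet{LiThom2014}.

Next, $H(Q|\Res_B)/\ell^k\to\cH_r$. The lower limit is at least $\cH_r$, because conditioning reduces entropy. For the upper limit, fix $j$ and $a$ and tile $B$ with translates of $B_j$. All but $o(\ell^k)$ sites of $B+W$ lie in tiles whose $a$-neighborhood is contained in $B$. The upper limit is thus at most $j^{-k}H(Q^r_{B_j}|\Res_{B_j+\{-a,\ldots,a\}^k})$. Let $a\to\infty$, using (F3), and then $j\to\infty$.

The chain rule gives $h(\Res_B)+H(Q|\Res_B)=H(Q)+h(\Res_B|Q)$. Hence
\begin{equation}\label{eq:chain}
\bar h(\Res)+\cH_r=\bar H_r+u_r\,.
\end{equation}

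{\it Step 2: Upper bound.} Fix $B$. For each cube $\mathsf c$ of the grid of side $r$ in $\R^n$, let $T_{\mathsf c}$ be the open $r^2$-neighborhood of $G(\mathsf c)$ in the maximum norm. Put $q_{\mathsf c}=\frac12q+\frac12\mathbf 1_{T_{\mathsf c}}/\vol(T_{\mathsf c})$, omitting the second term if the volume is infinite.

Let $L^*=\max_{t\in B}L(\X_{t+W})$, and let $E_r$ be the event $L^*\le r^{-\alpha/2}$. On $E_r$, the expansion (A2) at $\xi$ holds throughout the cube $\mathsf c$ that contains $\xi$, with error at most $r^{1+\alpha/2}$. Therefore $\vol(T_{\mathsf c})\le r^mV_r$, where
\[
V_r=\vol\big(J[0,1]^n+[-2r^{\alpha/2},2r^{\alpha/2}]^m\big)\le(2L^*+4)^m\,.
\]
By (F1),
\[
h(\Res_B|Q)-m\log r\le\log2+\mean[\log V_r;E_r]+\mean[-\log q(\Res_B)+m\log(1/r);E_r^c]\,.
\]
On $E_r^c$ we have $\log(1/r)\le(2/\alpha)\log L^*$, so the last term tends to zero by dominated convergence. The volume formula for zonotopes, the Cauchy--Schwarz inequality and the Cauchy--Binet formula give
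\[
V_r\downarrow\vol(J[0,1]^n)=\sum_S|\det J^S|\le\binom nm^{1/2}\det(JJ^\top)^{1/2}\,.
\]
We apply Fatou's lemma, use $u_r\le h(\Res_B|Q)/\ell^k$, and then let $\ell\to\infty$. This yields $\limsup_{r\to0}(u_r-d\log r)\le\cJ$. If $\bar h(\Res)$ is finite, \eqref{eq:chain} now gives
\begin{equation}\label{eq:upper}
\bar h(\Res)+\cH\le\bar h(\X)+\cJ\,.
\end{equation}
In particular, $\bar h(\X)$, $\cJ$ and $\cH$ are then finite.

{\it Step 3: Lower bound.} Assume that $\bar h(\X)$ and $\cJ$ are finite. By (F5), $h(\xi)$ and $\mean\log\det(JJ^\top)$ are finite for every box. Take $r$ so small that $\theta=r^{\alpha/5}\le1/3$. Let $S=S(\xi)$ be the first set of columns that maximizes $|\det J^S|$, and put $M=J^S$. By Cauchy--Binet,
\begin{equation}\label{eq:minor}
\binom nm^{-1}\det(JJ^\top)\le(\det M)^2\le\det(JJ^\top)\,.
\end{equation}
Let $Z=(Q,S,\xi_{S^c})$. Given $(Q,S)$, the vector $\xi_{S^c}$ lies in a cube of volume at most one. Hence
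\[
h(\xi_S|Z)=h(\xi|Q,S)-h(\xi_{S^c}|Q,S)\ge h(\xi)-H(Q)-\log\binom nm\,.
\]
Conditionally on $Z$, we apply (F4) to the map $\xi_S\mapsto\Res_B$, whose derivative is $M$. Given $(Z,\Res_B)$, the law of $\xi_S$ is discrete. Its atoms lie in one cube of side $r$ and have the same image. By (A2) they satisfy the hypothesis of Lemma~\ref{lem:kraft}, with $L_i$ the value of $L$ at the site of row $i$. By (F1), $H(\xi_S|Z,\Res_B)\le\mean\,c(\xi_S)$.

To bound this expectation, note that $\psi_\theta(s)\le\log(1+\theta/s^2)$ and that $JJ^\top-MM^\top$ is positive semidefinite. With \eqref{eq:minor} we get
\[
\sum_i\psi_\theta(s_i)\le\log\frac{\det(\theta\,\Id+MM^\top)}{(\det M)^2}\le\log\frac{\det(\theta\,\Id+JJ^\top)}{\det(JJ^\top)}+\log\binom nm\,.
\]
So $H(\xi_S|Z,\Res_B)$ is finite, and
\[
\limsup_{\ell\to\infty}\frac{H(\xi_S|Z,\Res_B)}{\ell^k}\le\varepsilon(r):=C_\alpha\Big(d\theta+2(\cJ_\theta-\cJ)+d\,\mean\,\psi_\theta\big(1/L(\X_W)\big)\Big)\,.
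\]
We have $\varepsilon(r)\to0$ as $r\to0$. Now (F4) and \eqref{eq:minor} give
\[
h(\Res_B|Q)\ge h(\Res_B|Z)\ge h(\xi)-H(Q)+\tfrac12\mean\log\det(JJ^\top)-\tfrac32\log\binom nm-H(\xi_S|Z,\Res_B)\,.
\]
Divide by $\ell^k$, let $\ell\to\infty$ and use \eqref{eq:chain}. The result is
\[
\bar h(\Res)+\cH_r\ge\bar h(\X)+\cJ-\varepsilon(r)\,.
\]
Since $\cH_r$ is finite, so is $\bar h(\Res)$. Letting $r\to0$ gives the reverse of \eqref{eq:upper}.
\end{proof}

\subsection{The balance}

\begin{Lemma}\label{lem:delta}
Every solution satisfies \eqref{eq:delta}. An exogenous solution is Markov with respect to the full time graph.
\end{Lemma}
\begin{proof}
The variables $\PR^i_0$ generate the same $\sigma$-field as $(\X_{<0},N^1_0,\ldots,N^{i-1}_0)$. The chain rule and the independence of the $N^i_0$ give
\[
\Delta=\sum_iI(N^i_0;\PR^i_0)=\sum_i\big[I(N^i_0;\PR^i_0\,|\,\PA^i_0)+I(N^i_0;\PA^i_0)\big]\,.
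\]
Applying the bijection $f_i(\PA^i_0,\cdot)$ turns the two terms into those of \eqref{eq:delta}.

For an exogenous solution, induction shows that $(\Noi_s)_{s\ge t}$ is independent of $\X_{<t}$. Every non-descendant of $X^i_t$ is a function of $\X_{<t}$ and of noise terms at times $s\ge t$ other than $N^i_t$. So $N^i_t$ is independent of the collection of non-descendants, which includes $\PA^i_t$. The Markov property follows from \eqref{eq:model}.
\end{proof}

The next lemma is a version of the Thouless formula.

\begin{Lemma}\label{lem:thouless}
For a regular process, $\cJ=\mean\log|\det\partial_0g(\X_W)|+\Lambda$.
\end{Lemma}
\begin{proof}
By (A2), (A3) and Cramer's rule, $\mean\log^+\|A_0\|<\infty$. Put $\Phi_t=A_t\cdots A_1$ and $\Phi_0=\Id$. We use the multiplicative ergodic theorem, which requires neither invertibility nor ergodicity \citep[Theorem~1.6]{Ruelle1979}. It states that, almost surely, the singular values of $\Phi_t$ have growth rates $\lambda_j$, and that there is an orthonormal basis $(e_j)$ with $t^{-1}\log\|\Phi_te_j\|\to\lambda_j$.

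Write $J=J_{B_\ell}=(C\;\;D)$, where $C$ contains the columns of the times $1-p,\ldots,0$. The matrix $D$ is block triangular with diagonal blocks $\partial_0g(\X_{t+W})$. Sylvester's determinant identity gives
\[
\det(JJ^\top)=(\det D)^2\det\Gamma_\ell\,,\qquad\Gamma_\ell=\Id+(D^{-1}C)^\top D^{-1}C\,.
\]
The matrix $-D^{-1}C$ maps initial values of the linearized equations to $(v_1,\ldots,v_\ell)$. So $\Gamma_\ell$ is the quadratic form $\sum_{t=1-p}^\ell\|v_t\|^2$ of the initial values. For $\ell\ge p$ it lies between $\Id+\Phi_\ell^\top\Phi_\ell$ and $\sum_{t=0}^\ell\Phi_t^\top\Phi_t$. With Hadamard's inequality,
\[
\det(\Id+\Phi_\ell^\top\Phi_\ell)\le\det\Gamma_\ell\le\prod_j\sum_{t=0}^\ell\|\Phi_te_j\|^2\,.
\]
Hence $(2\ell)^{-1}\log\det\Gamma_\ell\to\sum_j\max(\lambda_j,0)$ almost surely. These variables lie between $0$ and $dp\,(1+\ell^{-1}\sum_{t\le\ell}\log^+\|A_t\|)$. They are thus uniformly integrable, and their expectations converge to $\Lambda$.
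\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balance}]
Put $a=\mean\log|\det\partial_0g(\X_W)|$. Theorem~\ref{thm:cov} and Lemma~\ref{lem:thouless} show that $\bar h(\X)$ and $\cH$ are finite and that
\[
h(\Res_0|\Res_{<0})=\bar h(\Res)=\bar h(\X)+a+\Lambda-\cH\,.
\]
Given $\X_{<0}$, the map $\X_0\mapsto\Res_0$ is injective. By (F3) and (F4), $h(\Res_0|\X_{<0})=\bar h(\X)+a$. Subtracting both expressions from the finite number $h(\Res_0)$ proves (ii). For a solution, $I(\Res_0;\Res_{<0})=0$, which gives (i).
\end{proof}

\subsection{The dichotomy}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
Every solution is regular, since $f$ and its derivatives are bounded. The transition density $\varphi(x'-f(x))$ is at least $\min_{y\in K}\varphi(x'-y)>0$. By Doeblin's theorem there is exactly one law $\mu$ of an exogenous solution, and $\mu$ is mixing. Theorem~\ref{thm:balance} gives (iii)$\Rightarrow$(ii), and Lemma~\ref{lem:delta} gives (ii)$\Rightarrow$(i).

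For (i)$\Rightarrow$(ii), let $\nu$ be the law of any solution. The mixture $\bar\mu=(\mu+\nu)/2$ is a solution, so by (i) it is a Markov chain with some kernel $P$. The densities of $\mu$ and $\nu$ with respect to $\bar\mu$ are shift invariant, and hence almost surely functions of $\X_{<0}$. The conditional law of $\X_0$ given $\X_{<0}$ is therefore $P(\X_{-1},\cdot)$ under both $\mu$ and $\nu$. Under $\mu$, the vector $\X_{-1}$ has a positive density, so $P(x,\cdot)$ is the law of $f(x)+\Noi_0$ for Lebesgue almost every $x$. Under $\nu$, it has a density by Theorem~\ref{thm:cov}. Thus $\nu$ is exogenous.

For (ii)$\Rightarrow$(iii), it suffices to assume that $\mu$ has a positive exponent and to construct a solution with a law other than $\mu$. Let $\Noi_1,\Noi_2,\ldots$ be i.i.d.\ with density $\varphi$. Define $F^0(y)=y$, $\X_t=F^{t-1}(y)+\Noi_t$ and $F^t(y)=f(\X_t)$. The derivative of $F^t$ at $y$ is $\Phi_t=Df(\X_t)\cdots Df(\X_1)$.

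For fixed $y\in K$, the law of $(\X_t)_{t\ge1}$ is equivalent to its law under $\mu$. Almost sure statements about $(\Phi_t)$ therefore do not depend on $y$. Each $\X_t$ has a density bounded by $\varphi^*$. By \eqref{eq:nondeg} and Cramer's rule, for each $T$,
\begin{equation}\label{eq:ui}
\text{the variables }\log^+\|\Phi_T^{-1}\|,\ y\in K,\text{ are uniformly integrable.}
\end{equation}

{\it Step 1: Expansion in every direction of a quotient.} This step adapts an argument of \citet{FK1983}. Let
\[
U=\{v:\limsup_t t^{-1}\log\|\Phi_tv\|\le0\text{ almost surely}\}\,.
\]
This is a proper subspace of $\R^d$. Conditioning on $\X_1$ shows that $Df(x)U\subseteq U$ for almost every $x$, and by continuity for every $x$. Let $\Pi$ be the orthogonal projection onto $U^\perp$ and put $\|v\|_*=\|\Pi v\|$. Then $\Pi f(x)$ depends only on $\Pi x$, and $\|\Phi_tv\|_*\ge\|v\|_*/\|\Phi_t^{-1}\|$.

Define $U'\supseteq U$ in the same way as $U$, with $\|\cdot\|_*$ in place of $\|\cdot\|$. This subspace is also invariant, and we claim that $U'=U$. On $U'$ the matrix $\Phi_T$ is block triangular. By bounded convergence, both diagonal blocks satisfy $\mean_\mu\log^+\|\cdot\|=o(T)$. For each $T$, the off-diagonal block is bounded, and rescaling the norm on $U$ makes its norm at most one. In any operator norm, the top exponent on $U'$ is at most $T^{-1}\mean_\mu\log\|\Phi_T|_{U'}\|$. So this exponent is at most zero, and $U'=U$.

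We next show that the numbers
\[
\gamma_T=\inf\{\mean\log\|\Phi_Tv\|_*:\ y\in K,\ \|v\|_*=1\}
\]
are unbounded above. The pairs $(F^t(y),\Pi\Phi_tv/\|\Phi_tv\|_*)$ form a Feller chain on the product of $K$ and the unit sphere of $U^\perp$, which is compact. The function $\chi(y,v)=\mean\log\|Df(y+\Noi_1)v\|_*$ is continuous by \eqref{eq:ui}. Moreover, $\mean\log\|\Phi_Tv\|_*$ is the expected sum of $\chi$ over the first $T$ states.

If $(\gamma_T)$ were bounded above, a limit of time-averaged laws from nearly minimizing starting points would be a stationary law with $\int\chi\le0$. Some ergodic component would have the same property. The ergodic theorem would then give a unit vector in $U^\perp\cap U'$, which contradicts $U'=U$.

{\it Step 2: Short paths grow.} For a continuous path $c$ in $K$ let $D(c)$ be its diameter with respect to $\|\cdot\|_*$. Suppose that $D=D(c)>0$. Choose points $y,y'$ on $c$ at distance $D$, and put $v=(y'-y)/D$ and $s=1/\|\Phi_T^{-1}\|$, with $\Phi_T$ evaluated at $y$. The map $\Pi F^T$ factors through $\Pi$, and its second derivative is bounded by a constant $K_T\ge1$ that does not depend on the noise. The path has a point at each distance $\delta\le D$ from $y$. Taylor's formula gives
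\[
D(F^T\circ c)\ge D\,\|\Phi_Tv\|_*-K_TD^2\qquad\text{and}\qquad D(F^T\circ c)\ge s\delta-K_T\delta^2\,.
\]
Let $G_T(c)=\log\big(D(F^T\circ c)/D(c)\big)$. Taking $\delta=\min(D,s/(2K_T))$ in the second inequality shows that $G_T(c)\ge-2\log^+(1/s)-\mathrm{const}(T)$. By \eqref{eq:ui}, the negative parts $G_T(c)^-$ are uniformly integrable over all paths. In particular, $b_T=\sup_c\mean\,G_T(c)^-$ is finite.

On the event $s\ge2K_TD$, the first inequality gives $G_T(c)\ge\log\|\Phi_Tv\|_*-\log2$. The probability of this event tends to one as $D\to0$, uniformly in $c$. Hence there is $\delta_T>0$ such that
\begin{equation}\label{eq:grow}
\mean\,G_T(c)\ge\gamma_T-1\qquad\text{whenever }0<D(c)\le\delta_T\,.
\end{equation}

{\it Step 3: Anticipating the noise.} Let $\sigma(x)$ be a small multiple of $\Pi(\arctan x-\mean\arctan\Noi_1)$, with $\arctan$ applied coordinatewise. Then $\|\sigma\|\le1$ and $\mean\,\sigma(\Noi_1)=0$. Since $\Noi_1$ has a density, there is $\eta\in(0,1/4]$ with $\mean|\langle v,\sigma(\Noi_1)\rangle|\ge4\eta\|v\|_*$ for all $v$. Fix $T$ with $\gamma_T\ge2+\log(1/\eta)+2b_1$, and put $t_j=j(T+1)$.

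We construct paths $c_j$ in $K$ that depend only on $\Noi_1,\ldots,\Noi_{t_j}$. Let $c_0$ be a segment with $D(c_0)>0$. Given $c_j$, let $y^+$ and $y^-$ be two of its points at distance $D_j=D(c_j)$; we take the lexicographically first pair of parameters. Follow the path from $y^+$ towards $y^-$ until the distance from $y^+$ first equals $\eta D_j$, and call this piece $c^+$. Define $c^-$ symmetrically. Put $\sigma_j=\sigma(\Noi_{t_j+1})$ and keep the piece with the larger value of $\langle y^\pm,\sigma_j\rangle$. Let $c_{j+1}$ be its image under the next $T+1$ steps of the recursion.

Every point $Y$ of the kept piece satisfies
\begin{equation}\label{eq:gain}
\langle Y,\sigma_j\rangle\ge\tfrac12\langle y^++y^-,\sigma_j\rangle+\tfrac12|\langle y^+-y^-,\sigma_j\rangle|-\eta D_j\,.
\end{equation}
The right-hand side has expectation at least $\eta\,\mean D_j$.

Now consider the conditional expectation of $\log D_{j+1}-\log D_j$ given $\Noi_1,\ldots,\Noi_{t_j}$. Passing to a piece loses at most $\log(1/\eta)$. Both pieces are fixed before $\Noi_{t_j+1}$ is drawn, so the first step loses at most $2b_1$ in expectation. The remaining $T$ steps use independent noise. They lose at most $b_T$, and \eqref{eq:grow} applies to them if $D_j$ is small, because $f$ is Lipschitz. So there are constants $\delta,b>0$ such that the conditional expectation is at least $1$ when $D_j\le\delta$, and at least $-b$ otherwise. Since $D_j$ is bounded above, summing over $j$ gives
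\begin{equation}\label{eq:often}
\liminf_{n\to\infty}\frac1n\sum_{j<n}\prob(D_j>\delta)\ge\frac1{1+b}\,.
\end{equation}

The kept pieces correspond to nested closed parameter intervals of $c_0$. Start the recursion at the point of $c_0$ with the smallest parameter common to all of them. This point depends on the whole noise sequence. Its trajectory satisfies \eqref{eq:anm}, and $f(\X_{t_j})$ lies on the $j$th kept piece for every $j\ge1$. By \eqref{eq:gain} and \eqref{eq:often},
\[
\liminf_{n\to\infty}\frac1n\sum_{j=1}^n\mean\big\langle f(\X_{t_j}),\sigma(\Noi_{t_j+1})\big\rangle>0\,.
\]

{\it Step 4: A stationary limit.} Extend the trajectory by zero to $t\le0$. The laws of the shifted processes $(\X_{t_j+t})_{t\in\Z}$ are tight in the product topology, since $f$ is bounded. Let $\mu'$ be a limit point of their Ces\`aro averages. It is invariant under the shift by $T+1$. Under $\mu'$ the residuals of \eqref{eq:anm} are i.i.d.\ with density $\varphi$, and $\mean\langle f(\X_0),\sigma(\Noi_1)\rangle>0$. This expectation vanishes under $\mu$, so $\mu'\ne\mu$.

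The average $\nu$ of the $T+1$ shifts of $\mu'$ is the law of a stationary solution. Suppose that $\nu=\mu$. Then $\mu'$ is absolutely continuous with respect to $\mu$. Since $\mu$ is mixing, it is ergodic for the shift by $T+1$, and this forces $\mu'=\mu$. Hence $\nu\ne\mu$, and $\nu$ is not exogenous.
\end{proof}

\end{document}
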